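# How Long Can Unigrams Delay a Statistical Induction Head? Tight Bounds for Two-State Chains in Minimal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained to predict Markov chains in context pass through a unigram phase before they form a statistical induction head. Edelman et al. (2024) observed that this phase shortens when the prior is changed to make unigrams useless. We determine how large the effect can be for population gradient flow on two-state chains. We use a version of their minimal model with a softmax first layer over $t$ lags and a linear second layer. The learning time is the first time at which the model beats chance by $0.1$ nats on doubly stochastic chains.

From zero initialization, their unigram-free prior has learning time $\Theta(t/\sqrt{\log t})$. Mixing in a fraction $C\log t/t$ of suitable chains with useful unigrams makes the learning time infinite, and this fraction is optimal up to the constant. Among all priors with unigram signal at least $s$, for $s$ up to a small constant, the shortest learning time is $\Theta(\max\{t^{2/3},st\})$. We also treat a softmax second layer in the limit of infinitely many keys. There, a sufficiently negative initial matching weight gives an infinite delay on their Dirichlet prior and a finite one on their unigram-free prior.

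## 1 Introduction

An induction head predicts the next token from what followed earlier occurrences of the current one (Olsson et al., 2022). Edelman, Edelman, Goel, Malach and Tsilivis (2024) studied its formation through in-context learning of Markov chains (ICL-MC), in which each training sequence comes from a fresh chain. Their transformers first predict from token frequencies, stay on a plateau, and then switch abruptly to bigram statistics. Training on chains whose token frequencies are uninformative shortened the plateau. They suggested that the simple solution delays the correct one, and closed by asking how much such solutions help or hinder.

Their theory follows two gradient steps, so it does not measure the delay. We ask how long unigrams can make the plateau, and how short any choice of prior can make it. As in their theory, chains have two states. Both layers are trained together by gradient flow on the population cross-entropy. The first three findings concern a linear second layer.

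- **A vanishing unigram signal can stop learning forever.** The unigram-free prior is learned in time $\Theta(t/\sqrt{\log t})$. If a fraction $C\log t/t$ of the sequences comes from one suitable chain and its relabeling, the model stays at chance on that prior for all time (Theorem 3.3). No contamination below $c\log t/t$ changes the order of the learning time (Theorem 3.4).

- **The plateau is at least proportional to the unigram signal.** Every prior with unigram signal $s$ needs time at least $st/4$, because fitting unigrams caps the weight through which the first layer receives its gradient. For transition probabilities bounded away from zero, $s$ is comparable to the loss saved by the unigram strategy.

- **Changing the prior can shorten the plateau to order $t^{2/3}$, and no further.** The bound $\max\{t^{2/3},st\}$ is tight up to constants among priors with signal at least $s$, for all sufficiently small $s$ (Theorem 3.2). Our fastest prior has a weak but nonzero unigram signal.

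- **An infinite delay also occurs with two softmax layers.** With infinitely many keys and an initial matching weight of at most $-4$, the original Dirichlet prior traps the flow. The unigram-free prior is learned from the same starting point (Theorem 3.5).

### 1.1 Related Work

**Induction head dynamics.** The task, the two main priors, the minimal model and the even/odd pattern of positional gradients all come from Edelman et al. (2024). Bietti et al. (2023) analyze gradient steps on a related task. Nichani et al. (2024), Chen et al. (2024) and Ekbote et al. (2025) prove convergence to induction heads under staged training in reduced models. Our softmax model is a relative-position analogue of that of Nichani et al., whose analysis starts from a positive matching weight.

**Plateaus.** Varre et al. (2025) show that lower-order $n$-gram estimators are near-stationary points. Gibson et al. (2026) study the transition from one-token to two-token statistics, and Musat et al. (2025) relate emergence time to context length on a recall task. Zucchet et al. (2025) show that repetition speeds up the emergence of sparse attention, and Kim et al. (2024) find that task diversity shortens plateaus. The slow growth of a softmax weight that starts at $1/t$ is familiar from this literature, and we use it. To our knowledge, a tight bound over all priors and a sharp contamination threshold are new.

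**Simplicity bias.** Simple features can crowd out better ones (Shah et al., 2020; Pezeshki et al., 2021) or lead toward them (Abbe et al., 2023). Makkuva et al. (2024) find unigram local minima for one-layer models trained on a single chain. Musat et al. (2026) analyze competition between in-weights and in-context solutions. In Theorem 3.3, the simple solution is useful on a vanishing fraction of the data, yet it blocks learning on all the rest.

## 2 Setup

### 2.1 ICL-MC Task

Tokens take values in $\{\pm1\}$. A stationary chain with transition matrix $P$ has mean $\delta$, second eigenvalue $\lambda\in(-1,1)$, and smallest transition probability $\kappa$. It is reversible, and

$$\mathbb E[x_{i+m}\mid x_i]=\delta+\lambda^m(x_i-\delta),\qquad 1-|\lambda|\ge2\kappa .$$

A *prior* $\Pi$ is a distribution over such chains that is invariant under exchanging the two states. It may depend on $t$. We draw a chain from $\Pi$, then a context $x_{1-t},\dots,x_t$ and a target $y=x_{t+1}$. Edelman et al. analyze two priors.

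- $\mathrm{Dir}$ has independent, uniformly distributed rows.
- $\mathrm{Bal}$ has $\delta=0$ and $\lambda\sim\mathrm{Unif}(-1,1)$. This is the unigram-free prior of their Corollary A.2.

We define the **unigram signal** as

$$s(\Pi)=\mathbb E_\Pi[\kappa^2\delta^2].$$

Predicting the stationary distribution saves $\Theta(\delta^2)$ nats over uniform guessing. So $s$ is comparable to the average saving when $\kappa$ is bounded below. We have $s(\mathrm{Bal})=0$, while $s(\mathrm{Dir})$ is a positive constant.

### 2.2 The Minimal Model

The first layer attends to lags $m=0,\dots,t-1$ with weights $v=\mathrm{softmax}(u)$. The second layer applies linear attention to the $t$ positions before the current one. With one-hot embeddings $e_x$, the logit of state $j$ is

$$f_j=\frac1t\sum_{i=0}^{t-1}\mathbf 1\{x_i=j\}\sum_{m=0}^{t-1}v_m\,e_{x_t}^\top W e_{x_{i-m}} .$$

This differs from the minimal model in the February 2024 version of Edelman et al. in three ways:

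- The positional weights pass through a softmax, as they do in a transformer and, as we recall, in their conference version.
- Counts are divided by $t$.
- Only the last prediction is scored, and it uses strictly earlier keys that each see a full window.

By symmetry of the prior, gradient flow preserves the form $e_a^\top We_b=\alpha+\beta ab$. We call $\beta$ the *matching weight*. The logit difference is

$$z=\alpha U+\beta x_tV,\qquad U=\frac1t\sum_ix_i,\qquad V=\sum_mv_mA_m,\qquad A_m=\frac1t\sum_ix_ix_{i-m}.$$

Write $h_m=\beta v_m$. Unigram predictors have $\beta=0$. A statistical induction head has a positive $h_1$ of constant size.

### 2.3 Training

The loss is $\mathcal L_\Pi=\mathbb E\,\ell(yz)$, where $\ell(x)=\log(1+e^{-x})$. We run gradient flow on $(\alpha,\beta,u)$ in training time $\tau$. The flow starts from $u=0$, and from $\alpha=\beta=0$ unless stated otherwise. The **learning time** of a training prior is

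$$T(\Pi)=\inf\{\tau:\ \mathcal L_{\mathrm{Bal}}\le\log2-0.1\}.$$

Testing on $\mathrm{Bal}$ isolates what the model has learned about transitions. A predictor that knows the chain has loss $1/2$ on $\mathrm{Bal}$, so the threshold is more than half of the possible improvement.

Let $D_m=-\partial\mathcal L_\Pi/\partial h_m$ and $\bar D=\sum_mv_mD_m$. In the minimal model,

$$D_m=\tfrac12\,\mathbb E\big[(y-\tanh(z/2))\,x_tA_m\big]\in[-1,1].$$

Put $w_m=e^{-u_m}$ and $Z=\sum_me^{u_m}$, so that $v_m=1/(Zw_m)$. We call the first layer *flat* if $v_m\le2/t$ for every $m$.

**Fact 2.1.** *The flow satisfies*

$$\dot\beta=\bar D,\qquad \dot w_m=-\frac{\beta(D_m-\bar D)}{Z},\qquad Z\ge t .$$

*Hence $|w_m-1|\le\frac2t\int_0^\tau|\beta|$, and the first layer is flat as long as $\int_0^\tau|\beta|\le t/4$. By time $\tau$, the pair $(\alpha,\beta)$ has moved a distance of at most $\sqrt{\tau\mathcal L_0}$, where $\mathcal L_0$ is the initial loss.*

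*Proof.* The chain rule gives $\dot\beta=\bar D$ and $\dot u_m=\beta v_m(D_m-\bar D)$. Thus $\sum_mu_m$ stays zero, and Jensen's inequality gives $Z\ge t$. The integral of the squared speed equals the decrease in loss, so the last claim follows from Cauchy–Schwarz. ∎

## 3 How the Prior Controls the Plateau

Proofs of the theorems are in Appendix A.

### 3.1 Unigrams cap the matching weight

By Fact 2.1, the first layer moves at speed at most $2|\beta|/t$. A short plateau therefore requires a large matching weight. The following lemma bounds its cost.

**Lemma 3.1.** *On any single chain, the loss is at least $2\kappa^2\max\{|\alpha|\,\mathbb E|U|,\ |\beta|\,\mathbb E|V|\}$.*

*Proof.* Condition on the tokens before $x_t$, which determine $U$ and $V$. Each of the four values of $(x_t,y)$ has conditional probability at least $\kappa^2$. Since $\ell(x)+\ell(-x)\ge|x|$, the conditional loss is at least

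$$\kappa^2\big(|\alpha U+\beta V|+|\alpha U-\beta V|\big)=2\kappa^2\max\{|\alpha U|,|\beta V|\}.\qquad∎$$

Every distant lag has $A_m\approx\delta^2$, so a flat first layer gives $V\approx\delta^2$. The lemma then forces $|\beta|=O(1/s)$. This cap and the finite speed of gradient flow together determine the best possible learning time.

**Theorem 3.2 (Shortest plateau).** *There are absolute constants $C,s_0>0$ such that the following hold for all large $t$.*

*(a) Every prior satisfies $T(\Pi)\ge\max\{t^{2/3}/2,\ s(\Pi)\,t/4\}$.*

*(b) For every $s\in[0,s_0]$, some prior with $s(\Pi)\ge s$ satisfies $T(\Pi)\le C\max\{t^{2/3},st\}$.*

In particular, $T(\mathrm{Dir})=\Omega(t)$.

**Training the second layer faster does not remove the cap.** The proof of the cap uses only flatness and the fact that the loss stays at most $\log2$. For $s\ge2/t$, the first layer therefore remains flat until time $st/4$ under any update rule for $(\alpha,\beta)$ that respects this loss bound.

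### 3.2 A vanishing unigram signal can stop learning

Unigrams can also fix the sign of the matching weight. For a chain $P$, let $\Gamma_P$ be the prior that labels the two states of $P$ at random.

**Theorem 3.3 (Permanent delay).** *Fix a chain $P$ with positive entries, $\delta\ne0$ and $\lambda<0$. There is a constant $C_P$ with the following property. For every fixed initial $(\alpha,\beta)$, all large $t$, and every $\varepsilon\in[C_P\log t/t,\,1]$, gradient flow on $(1-\varepsilon)\mathrm{Bal}+\varepsilon\Gamma_P$ satisfies*

$$\mathcal L_{\mathrm{Bal}}\ge\log2-O(\log t/t)\qquad\text{at all times.}$$

*In particular, $T=\infty$.*

One such chain has rows $(0.4,0.6)$ and $(0.9,0.1)$. The theorem allows the initialization $W=I$, which is the second layer of the bigram construction. When $\varepsilon\to0$, the training loss stays above $\log2-o(1)$. An induction head has training loss at most $\log2-\frac18+o(1)$, by (A.3) below.

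The next theorem shows that the threshold is sharp and that the unigram signal is responsible.

**Theorem 3.4 (Sharpness).** *There is an absolute constant $c>0$ such that*

$$T\big((1-\varepsilon)\mathrm{Bal}+\varepsilon\Gamma\big)=\Theta\big(t/\sqrt{\log t}\big)$$

*in each of the following cases:*

*(i) $\Gamma$ is any prior and $0\le\varepsilon\le c\log t/t$.*

*(ii) $\Gamma$ is a fixed chain with $\delta=0$, and $0\le\varepsilon\le c$.*

Case (ii) is a control for Theorem 3.3. If we keep the eigenvalue of $P$ and make its stationary distribution uniform, even a small constant fraction of contamination is harmless.

**Why so little data suffices.** Under $\mathrm{Bal}$, the initial signal at lag $m$ is

$$g_m=\tfrac12\,\mathbb E\lambda^{m+1}=\begin{cases}1/(2m+4),&m\text{ odd},\\0,&m\text{ even}.\end{cases}$$

This is the even/odd pattern of Edelman et al., indexed by lag. A flat first layer averages it into a force of order $\log t/t$ on $\beta$. The unigram term $\delta^2$ is present at every lag, so averaging does not weaken it, and the contamination pushes $\beta$ with a force of order $\varepsilon$. Once $\beta$ is negative and the contamination is fitted, returning to $\beta=0$ would increase the loss.

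**A weak unigram signal can help.** The fastest prior in Theorem 3.2(b) mixes $\mathrm{Bal}$ with a chain that has $\lambda=1/2$ and $\delta^2=t^{-1/3}$. It is polynomially faster than $\mathrm{Bal}$ itself.

### 3.3 Beyond Linear Attention

We now give the second layer a softmax, with score $\sum_mh_m\mathbf 1\{x_{i-m}=x_t\}$ at key $i$. The prediction is the attention-weighted distribution of the tokens $x_i$, as in Proposition 2.2 of Edelman et al. We keep the $t$ lags and let the number of keys tend to infinity. By the ergodic theorem and reversibility, the predicted probability that state $a$ repeats is

$$Q_a=\frac{\mathbb E\big[\mathbf 1\{X_0=a\}\exp\big(\sum_mh_m\mathbf 1\{X_m=a\}\big)\big]}{\mathbb E\big[\exp\big(\sum_mh_m\mathbf 1\{X_m=a\}\big)\big]},$$

where $X$ is a stationary copy of the chain. At $\beta=0$ this is exactly the unigram strategy. We train $(\beta,u)$ by gradient flow on the cross-entropy and define $T$ as before.

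**Theorem 3.5 (Two softmax layers).** *Start this model from $u=0$ and a fixed $\beta=\beta_0$. As $t\to\infty$,*

$$T(\mathrm{Bal})=\Theta\big(t/\sqrt{\log t}\big),\qquad T(\mathrm{Dir})=\Omega(t).$$

*If $\beta_0\le-4$, then $T(\mathrm{Dir})=\infty$ for all large $t$.*

The two gaps have different causes. The factor $\sqrt{\log t}$ arises because $\mathrm{Bal}$ contains more slowly mixing chains. The trap comes from unigrams. Under $\mathrm{Dir}$, the unigram strategy overestimates the probability of a repeat by $\frac12\mathbb E[\delta^2\lambda]>0$, and a negative matching weight corrects this error.

## 4 Conclusion and Discussion

In the minimal model, the prior can move the learning time from order $t^{2/3}$ to infinity. The effect of a simple solution is not bounded by the loss that it saves: a signal worth $O(\log t/t)$ nats can permanently block a circuit worth a constant.

The results are asymptotic and concern two states, reduced models and population gradient flow. Theorems 3.2–3.4 use the linear second layer, and we do not claim their thresholds for full transformers. The upper bounds measure test loss on $\mathrm{Bal}$ and do not assert transfer to $\mathrm{Dir}$. Gradient noise or additional heads may let training escape the traps, and the cost of such an escape remains open.

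## Appendix A: Proofs

**Setup and notation.** Write

$$\Lambda=\frac{\log t}{t},\qquad\gamma=1-|\lambda|,\qquad r=\min\Big\{1,\frac1{t\gamma}\Big\}.$$

The norm $\|\cdot\|$ is the $L^2$ norm for a fixed chain. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $t$ is always large. The function $\ell$ is $1$-Lipschitz and satisfies

$$\log2-x/2\le\ell(x)\le\log2-x/2+x^2/8 .$$

### A.1 Moment estimates

**Lemma A.1.** *For any chain and any coefficients $|a_m|\le10/t$,*

$$\|U-\delta\|\lesssim\sqrt r,\qquad\Big\|\sum_ma_m(A_m-\delta^2)\Big\|\lesssim r+|\delta|\sqrt r,\qquad|\mathbb E[yU]|\le\delta^2+r .$$

*Proof.* Put $\tilde x_i=x_i-\delta$. We have $|\mathbb E\tilde x_i\tilde x_j|\le|\lambda|^{|i-j|}$ and $\sum_{0\le j<2t}|\lambda|^j\le2tr$. So a linear form in $\tilde x$ with coefficients $O(1/t)$ has norm $O(\sqrt r)$. This gives the first bound.

The second quantity is $\delta$ times such a linear form, plus a quadratic form with coefficients $O(1/t^2)$. For $i\le j\le k\le l$, the Markov property and reversibility give

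$$|\mathbb E\tilde x_i\tilde x_j\tilde x_k\tilde x_l|=|\lambda|^{(j-i)+(l-k)}\,\mathbb E\tilde x_j^2\tilde x_k^2\le4|\lambda|^{(j-i)+(l-k)}.$$

The quadratic form therefore has second moment $O(t^{-4}(t^2r)^2)=O(r^2)$.

The last bound follows from $\mathbb E[yU]=\delta^2+\frac{1-\delta^2}t\sum_{j=2}^{t+1}\lambda^j$. ∎

Under $\mathrm{Bal}$, the variable $\gamma$ is uniform on $(0,1)$. Integrating gives, for $K\ge2$,

$$\mathbb E\sqrt r\lesssim t^{-1/2},\qquad\mathbb Er\lesssim\Lambda,\qquad\mathbb E\big[r\min\{1,K\sqrt r\}\big]\lesssim\frac{\log K}t.\tag{A.1}$$

When $\delta=0$, the products $x_ix_{i-1}$ are independent with mean $\lambda$. Hence $\frac12\mathbb E_{\mathrm{Bal}}[yx_tA_m]=g_m$. These numbers satisfy $g_1=1/6$, $0\le g_m\le1/10$ for $m\ne1$, and $\sum_mg_m\asymp\log t$. The lower bound on $\ell$ gives

$$\mathcal L_{\mathrm{Bal}}\ge\log2-O(|\alpha|\Lambda)-\sum_mh_mg_m.\tag{A.2}$$

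Since $\mathbb E_{\mathrm{Bal}}A_1^2\le\frac13+\frac1t$, the upper bound on $\ell$ gives

$$\mathbb E_{\mathrm{Bal}}\,\ell(yx_tA_1)\le\log2-\tfrac18+o(1).\tag{A.3}$$

### A.2 Proof of Theorem 3.2(a)

Let $\tau_0$ be the first time at which $\int_0^\tau|\beta|=t/4$, or $\infty$ if there is none. Fact 2.1 gives $|\alpha|,|\beta|\le\sqrt\tau$. Therefore $\frac23\tau_0^{3/2}\ge t/4$, and $\tau_0\ge t^{2/3}/2$.

Before $\tau_0$ the first layer is flat. For each chain,

$$\kappa^2\,\mathbb EV\ge\kappa^2\Big(\delta^2-\frac2{t\gamma}\Big)\ge\kappa^2\delta^2-\frac1t .$$

Write $s=s(\Pi)$. Averaging Lemma 3.1 over the prior gives $\log2\ge\mathcal L_\Pi\ge2|\beta|(s-1/t)$. If $s\ge2/t$, then $|\beta|\le1/s$ before $\tau_0$, so $\tau_0\ge st/4$. If $s<2/t$, this inequality already follows from $\tau_0\ge t^{2/3}/2$.

For $\tau\le\min\{\tau_0,t\}$, inequality (A.2) gives $\mathcal L_{\mathrm{Bal}}\ge\log2-O(\sqrt t\,\Lambda)=\log2-o(1)$. Hence $T\ge\min\{\tau_0,t\}$, which proves the claim. ∎

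### A.3 Proof of Theorem 3.3

Write $\mathcal L$ for the training loss and $\omega=(\alpha,\beta)$. The two labelings of $P$ have equal loss. Define

$$\Phi(\omega)=\mathbb E_P\,\ell\big(y(\alpha\delta+\beta\delta^2x_t)\big).$$

This function is strictly convex and coercive. At its minimizer $\omega^*$, the two logits $\alpha\delta\pm\beta\delta^2$ equal the log-odds of the two rows of $P$. Since $\det P=\lambda<0$,

$$2\beta^*\delta^2=\log\frac{P_{++}P_{--}}{P_{+-}P_{-+}}<0 .$$

Consequently $\Delta:=\min_\alpha\Phi(\alpha,0)-\Phi(\omega^*)$ is positive. Put $L_*=(1-\varepsilon)\log2+\varepsilon\Phi(\omega^*)$.

**First step: a barrier at $\beta=0$.** When $\beta=0$, the loss does not depend on $v$. Lemma A.1 and (A.2) give

$$\mathcal L\ge(1-\varepsilon)\log2+\varepsilon\Phi(\alpha,0)-O_P\big(|\alpha|(\Lambda+\varepsilon/\sqrt t)\big).$$

The argument of Lemma 3.1 gives $\Phi(\alpha,0)\ge2\kappa^2|\delta\alpha|$. The error term is thus at most a fraction $O_P(1/C_P+t^{-1/2})$ of $\varepsilon\Phi(\alpha,0)$. For large $C_P$,

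$$\beta=0\quad\Longrightarrow\quad\mathcal L\ge L_*+\tfrac34\varepsilon\Delta.\tag{A.4}$$

**Second step: the flow gets below the barrier.** Let $v$ be flat and evaluate the model at $\omega^*$. By Lemma A.1, the loss on $P$ is $\Phi(\omega^*)+o(1)$. On $\mathrm{Bal}$, both $\mathbb E[yz]$ and $\mathbb Ez^2$ are $O_P(\Lambda)$, so the loss is at most $\log2+O_P(\Lambda)$. For large $C_P$,

$$\mathcal L(\omega^*,v)\le L_*+\tfrac14\varepsilon\Delta.\tag{A.5}$$

Let $\tau_1$ be the first time at which $\mathcal L\le L_*+\frac12\varepsilon\Delta$. The loss is convex in $\omega$. So before $\tau_1$, and while $v$ is flat,

$$\frac{d}{d\tau}\tfrac12|\omega-\omega^*|^2\le\mathcal L(\omega^*,v)-\mathcal L(\omega,v)\le-\tfrac14\varepsilon\Delta .$$

This period lasts at most $O(1/\varepsilon)=O(t/\log t)$, and $\omega$ stays bounded during it. Thus $\int|\beta|=o(t)$, and flatness cannot fail first. It follows that $\tau_1$ is finite and that $v$ is flat up to $\tau_1$.

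We claim that $\beta(\tau_1)<0$. Otherwise the segment from $\omega(\tau_1)$ to $\omega^*$ would meet $\beta=0$. By convexity and (A.5), the loss at that point would be at most $L_*+\frac12\varepsilon\Delta$, contradicting (A.4). The loss never increases, so (A.4) keeps $\beta<0$ at all later times.

**Third step: the test loss.** Up to $\tau_1$, the claim follows from (A.2), because $v$ is flat and $\omega$ is bounded. After $\tau_1$, every $h_m$ is negative, so $\mathcal L_{\mathrm{Bal}}\ge\log2-O(|\alpha|\Lambda)$. Also $L_*+\frac12\varepsilon\Delta\le\log2$, since $\Phi(0,0)=\log 2$. Lemma 3.1 then gives

$$\log2\ge\mathcal L\ge(1-\varepsilon)\log2-O(|\alpha|\Lambda)+2\varepsilon\kappa^2|\delta\alpha| .$$

For large $C_P$, this forces $|\alpha|\le1/(\kappa^2|\delta|)$, which completes the proof. ∎

### A.4 Leaving the plateau

The two lemmas of this subsection apply to both models. Fix a sufficiently small absolute constant $\theta>0$. Constants hidden in $\lesssim$ and $\asymp$ do not depend on $\theta$, although the required size of $t$ does.

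Let $\tau^*$ be the first time at which one of the following becomes an equality:

$$h_1\le1,\qquad v_1\le\theta,\qquad\tau\le\theta^2t,\qquad\tfrac1{10}\le w_m\le2\quad(m\ne1).\tag{A.6}$$

Up to $\tau^*$ we have $Z(1-v_1)\le10t$. Hence $Z\le20t$, and $\frac1{40t}\le v_m\le\frac{10}t$ for $m\ne1$. Call a time *early* if $w_1\ge\theta$, in which case $v_1\le1/(\theta t)$.

We will verify the following conditions on $[0,\tau^*]$ as they are needed.

- **(H1)** $|\bar D|\le0.005$. At early times, $|D_m-g_m|\le0.005$ for all $m$.
- **(H2)** If $\beta\ge0$, then $D_1\ge0.06$. If $h_1=1$, then $\mathcal L_{\mathrm{Bal}}\le\log2-0.1$.
- **(H3)** If $0\le\beta\le(\log t)^{3/4}$, then $\bar D\ge-C\Lambda$ for an absolute constant $C$. As long as all times so far have been early with $|\beta|\le(\log t)^{3/4}$, we have $\bar D\asymp\Lambda$ and $\mathcal L_{\mathrm{Bal}}\ge\log2-o(1)$.

**Lemma A.2.** *Assume (H1) and (H2). Suppose that $\beta\ge0$ on a subinterval of $[0,\tau^*]$, and that $|w_m-1|\le0.01$ for all $m$ at its start. Then throughout this subinterval,*

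$$\frac\beta{400t}\le-\dot w_1\le\frac{2\beta}t,\qquad|w_m-1|\le\frac34\quad(m\ne1).$$

*Proof.* The first claim follows from $0.05\le D_1-\bar D\le2$ and $t\le Z\le20t$. In particular, $w_1$ is nonincreasing.

Let $m\ne1$. At early times, $|D_m-\bar D|\le0.11$ and $D_1-\bar D\ge0.156$, so $|\dot w_m|\le0.71|\dot w_1|$. At later times $|\dot w_m|\le40|\dot w_1|$, and $w_1$ can fall by at most $\theta$ more. Therefore

$$|w_m-1|\le0.01+0.71\cdot1.01+40\theta\le3/4.\qquad∎$$

**Lemma A.3.** *Assume (H1)–(H3), and let the initial $\beta$ be a fixed constant. Then $T\asymp t/\sqrt{\log t}$.*

*Proof.* By (H3) and Fact 2.1, $\beta$ is first nonnegative at a time $\tau_0=O(1/\Lambda)$, and $w_m=1+o(1)$ until then. In the rest of the early phase, (H3) and Lemma A.2 give

$$\beta=\beta(\tau_0)+\Theta\big(\Lambda(\tau-\tau_0)\big),\qquad-\dot w_1\asymp\beta/t .$$

So $w_1$ reaches $\theta$ at a time $\tau_1\asymp\sqrt{t/\Lambda}=t/\sqrt{\log t}$, with $b:=\beta(\tau_1)\asymp\sqrt{\log t}$. Until then the bound on $\beta$ in (H3) holds. No constraint in (A.6) becomes tight, because $h_1$, $v_1$ and $\tau/t$ are $o(1)$ and Lemma A.2 controls the other lags. By (H3), $T\ge\tau_1$.

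During a further time $800\theta t/b$, and before $\tau^*$, condition (H3) gives

$$\beta\ge b-\frac{800C\theta\log t}{b}\ge\frac b2$$

for small $\theta$. By Lemma A.2, $w_1$ would reach zero within this time, which is impossible. Hence $\tau^*\le\tau_1+800\theta t/b\lesssim t/\sqrt{\log t}$.

At $\tau^*$ we have $v_1=h_1/\beta\le2/b<\theta$. The only constraint that can be tight is therefore $h_1=1$, and (H2) gives $T\le\tau^*$. ∎

### A.5 Proofs of Theorems 3.4 and 3.2(b)

Let $\Pi=(1-\varepsilon)\mathrm{Bal}+\varepsilon\Gamma$ with $\varepsilon\le\theta$, and put $R=\sum_{m\ne1}v_mA_m$. Then

$$z=h_1x_tA_1+\alpha U+\beta x_tR,\qquad\bar D=v_1D_1+\tfrac12\mathbb E\big[(y-\tanh(z/2))x_tR\big].\tag{A.7}$$

Up to $\tau^*$, Lemma A.1 gives $\|R\|\lesssim\delta^2+r$, and Fact 2.1 gives $|\alpha|,|\beta|\le\theta\sqrt t$.

**Conditions (H1) and (H2) hold for every $\Gamma$.** By (A.1), $\mathbb E_{\mathrm{Bal}}|\alpha U+\beta x_tR|\lesssim\theta$. Replacing $\Pi$ by $\mathrm{Bal}$ changes each $D_m$ by at most $2\theta$. Therefore

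$$D_m=g_m-\tfrac12\mathbb E_{\mathrm{Bal}}\big[\tanh(h_1A_1/2)A_m\big]+O(\theta),\qquad|\bar D|\le2\theta+o(1).$$

At early times $h_1=o(1)$, which gives (H1). For $0\le h_1\le1$,

$$D_1\ge\tfrac16-\tfrac14\mathbb E_{\mathrm{Bal}}A_1^2-O(\theta)\ge\tfrac1{12}-O(\theta).$$

At $h_1=1$, inequality (A.3) gives $\mathcal L_{\mathrm{Bal}}\le\log2-\frac18+O(\theta)$. This proves (H2).

**Proof of Theorem 3.4.** Take $c\le\theta$. In both cases, $\varepsilon\,\mathbb E_\Gamma[\delta^2+r]\le2c\Lambda$ for large $t$. Hence $\mathbb E_\Pi|R|\lesssim\Lambda$ and $|\mathbb E_\Pi[yU]|\lesssim\Lambda$. By (A.7), $\bar D\ge-C\Lambda$ whenever $\beta\ge0$, and $|\bar D|\lesssim\Lambda$ at early times.

Now suppose that all times so far have been early with $|\beta|\le(\log t)^{3/4}$. We have $\dot\alpha=\frac12\mathbb E[(y-\tanh(z/2))U]$. Since $\tanh$ is increasing, the term $\alpha U$ inside $z$ only pushes $\alpha$ toward zero. Thus

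$$\frac{d|\alpha|}{d\tau}\le|\mathbb E[yU]|+|\beta|\,\mathbb E|V|\lesssim\Lambda\log t,$$

and $|\alpha|\lesssim\log^2t$. Inequality (A.2) now gives $\mathcal L_{\mathrm{Bal}}\ge\log2-o(1)$.

On a chain with $\delta=0$, we have $\|z\|\lesssim\sqrt r\log^2t+|h_1|$ and $\|R\|\lesssim r$. Cauchy–Schwarz and (A.1) give

$$\mathbb E_{\mathrm{Bal}}|\tanh(z/2)R|\lesssim\frac{\log\log t}t+|h_1|\Lambda=o(\Lambda).$$

Since $D_1\ge0$ at early times, (A.7) yields

$$\bar D\ge(1-\varepsilon)\sum_{m\ne1}v_mg_m-o(\Lambda)-O(c\Lambda).$$

The sum is of order $\Lambda$ because $v_m\ge1/(40t)$. So (H3) holds for small $c$, and Lemma A.3 applies. ∎

**Proof of Theorem 3.2(b).** Take $\varepsilon=\theta$ and $\Gamma=\Gamma_P$, where $P$ has

$$\lambda=\tfrac12,\qquad\delta>0,\qquad\delta^2=\max\{t^{-1/3},\,25s/\theta\}.$$

Choosing $s_0$ small makes $\delta$ as small as we need in terms of $\theta$. Since $\kappa=(1-\delta)/4\ge1/5$, we have $s(\Pi)\ge s$.

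We claim that, up to $\tau^*$,

$$0\le\beta\le\frac1{4\delta^2}\quad\Longrightarrow\quad\dot\beta\ge\frac{\theta\delta^2}{50}.\tag{A.8}$$

On $P$, Lemma A.1 gives $\|U-\delta\|\lesssim t^{-1/2}$ and $\|R-(1-v_1)\delta^2\|=o(\delta^2)$. The variable $A_1$ has mean $(1+\delta^2)/2$. Its variance is $O(1/t)$, because the covariances of its summands decay geometrically. For $\beta$ in the stated range, it follows that

$$\mathbb E_P|z-\alpha\delta-bx_t|\lesssim\theta,\qquad b:=\beta\delta^2(1-v_1)+h_1\frac{1+\delta^2}2\in\Big[0,\frac34+\delta^2\Big].$$

Averaging over the two values of $x_t$ gives, for every $\alpha$,

$$\mathbb E_P\Big[x_t\tanh\frac{\alpha\delta+bx_t}2\Big]\le\frac b2+\delta .$$

Since $\mathbb E_P[yx_t]\ge1/2$, we obtain

$$\tfrac12\mathbb E_P\big[(y-\tanh(z/2))x_tR\big]\ge\frac{(1-v_1)\delta^2}2\Big(\frac18-O(\theta+\delta)\Big)-o(\delta^2)\ge\frac{\delta^2}{40}.$$

In (A.7), this term has weight $\theta$. The corresponding term for $\mathrm{Bal}$ is $O(\Lambda)=o(\delta^2)$, and $v_1D_1\ge0$. This proves (A.8).

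It follows that $\beta\ge\min\{\theta\delta^2\tau/50,\ 1/(4\delta^2)\}$ up to $\tau^*$. Lemma A.2, the positivity of $w_1$, and $\delta^6\ge1/t$ then give

$$\tau^*\le\frac{13}{\theta\delta^4}+1600\,\delta^2t\le\Big(\frac{13}\theta+1600\Big)\delta^2t<\theta^2t .$$

By Lemma A.2, no constraint on $w_m$ is tight at $\tau^*$. Suppose that $v_1=\theta$ at $\tau^*$. Then the first layer is not flat, so $\tau^*\ge t^{2/3}/2$ by Section A.2. Our lower bound on $\beta$ gives $\beta>1/\theta$, which contradicts $h_1\le1$.

Hence $h_1=1$ at $\tau^*$, and $T\le\tau^*\le C\max\{t^{2/3},st\}$. ∎

### A.6 Proof of Theorem 3.5

**Gradients.** We use the standard transfer-matrix recursion for a one-dimensional Ising chain. Fix a chain with positive entries and a current state $a$. Put $q_+=P(a,a)$ and $q_-=P(-a,a)$, and define

$$F(H)=\log\frac{q_+e^H+1-q_+}{q_-e^H+1-q_-},\qquad H_t=0,\qquad H_m=h_m+F(H_{m+1}).$$

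Summing out $X_{t-1},\dots,X_1$ gives $\operatorname{logit}Q_a=\operatorname{logit}\pi_a+H_0$, where $\pi$ is the stationary distribution. So $D_m=\mathbb E_\Pi\,d_m(h)$, where

$$d_m(h)=\sum_a\pi_a\big(P(a,a)-Q_a\big)\prod_{l=1}^mF'(H_l).$$

Here $F$ and $H_l$ depend on $a$. With $\tilde q_\pm=q_\pm e^H/(q_\pm e^H+1-q_\pm)$, we have

$$F'=\tilde q_+-\tilde q_-,\qquad F''=F'\,(1-\tilde q_+-\tilde q_-).$$

Thus $|d_m|\le1$, and Fact 2.1 holds for this model. Also $F(0)=0$, $F'(0)=\lambda$, and $d_m(0)=\frac12(1-\delta^2)\lambda^{m+1}$.

**Lemma A.4.** *Let $\zeta\le1/10$, and suppose that $|h_m|\le\zeta\gamma$ for all $m\ge j$. Then $|H_m|\le2\zeta$ and $|F'(H_m)|\le|\lambda|^{1/2}$ for $m\ge j$. If $j=0$, then also $|d_m(h)-d_m(0)|\lesssim\zeta|\lambda|^{m/2}$.*

*Proof.* If $\lambda=0$, then $F=0$ and the claims are immediate. Otherwise $F'$ has the sign of $\lambda$, and $|F''|\le|F'|(1-|F'|)$. Hence $\log\log(1/|F'|)$ is $1$-Lipschitz, so $|F'(H)|=|\lambda|^{\exp\xi}$ for some $|\xi|\le|H|$.

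For $|H|\le1/5$, this gives $|F'|\le|\lambda|^{1/2}\le1-\gamma/2$. Backward induction yields $|H_m|\le\zeta\gamma+(1-\gamma/2)2\zeta=2\zeta$.

Now let $j=0$. Then $|Q_a-\pi_a|\le\zeta$. The product in $d_m$ has the sign of $\lambda^m$, and its absolute value is $|\lambda|^{m\exp\xi}$ for some $|\xi|\le2\zeta$. The derivative of this expression in $\xi$ is $O(|\lambda|^{m/2})$, which gives the last claim. ∎

Suppose that $\max_m|h_m|\le K/t$ with $1\le K\le\log t$. Apply Lemma A.4 with $\zeta=K/(t\gamma)$ when $\gamma\ge10K/t$, and use $|d_m|\le1$ otherwise. Under $\mathrm{Dir}$, the variable $\gamma$ has density $2\gamma$. We obtain

$$\sum_m|D_m(h)-D_m(0)|\lesssim\mathbb E\Big[\frac K{t\gamma^2};\,\gamma\ge\frac{10K}t\Big]+t\Pr\Big[\gamma<\frac{10K}t\Big]=\begin{cases}O(K)&\text{on }\mathrm{Bal},\\o(1)&\text{on }\mathrm{Dir}.\end{cases}\tag{A.9}$$

Integrating the gradient along the segment from $0$ to $h$ also gives

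$$\mathcal L_{\mathrm{Bal}}\ge\log2-O(K\Lambda).\tag{A.10}$$

**Training on $\mathrm{Bal}$.** Here $F(H)=2\operatorname{artanh}(\lambda\tanh(H/2))$. Up to $\tau^*$ we have $|\beta|=O(\sqrt t)$, so $h_m=O(t^{-1/2})$ for $m\ne1$. At early times this also holds for $m=1$.

All but a fraction $o(1)$ of the chains have $\gamma\ge t^{-1/4}$. For these, Lemma A.4 applies with $\zeta=o(1)$ and $j=2$, and with $j=0$ at early times. This gives $\bar D=v_1D_1+o(1)$, and $D_m=g_m+o(1)$ at early times. So (H1) holds.

For the same chains, $H_1=h_1+o(1)$ and $H_0=F(h_1)+o(1)$. Let $0\le h_1\le1$ and put $\rho=\tanh(h_1/2)\le0.463$. Since $\lambda F'(h_1)\ge\lambda^2(1-\rho^2)$,

$$D_1\ge\tfrac16(1-\rho)(1-\rho^2)-o(1)>0.06 .$$

At $h_1=1$, the ratio $F(1)/\lambda$ lies in $[2\rho,1]$. The upper bound on $\ell$ then gives

$$\log2-\mathcal L_{\mathrm{Bal}}\ge\tfrac13(\rho-\rho^2/2)-o(1)>0.11 .$$

So (H2) holds.

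Finally, let $|\beta|\le(\log t)^{3/4}$ and take $K=(\log t)^{3/4}/\theta$. Lemma A.4 with $j=2$ gives $\sum_{m\ne1}|D_m|\lesssim\log t+K\lesssim\log t$. Hence $\bar D\ge v_1D_1-C\Lambda$. At early times, (A.9) gives $\bar D=\sum_mv_mg_m+o(\Lambda)\asymp\Lambda$, and (A.10) bounds the test loss. This proves (H3), and Lemma A.3 gives the claim for $\mathrm{Bal}$.

**Training on $\mathrm{Dir}$.** Write $\hat g_m=\frac12\mathbb E_{\mathrm{Dir}}[(1-\delta^2)\lambda^{m+1}]$ for $m\ge0$. Then

$$\sum_m|\hat g_m|\le\tfrac12\mathbb E[|\lambda|/\gamma]=\tfrac12 .$$

While $v$ is flat and $|\beta-\beta_0|\le1$, estimate (A.9) gives $|\dot\beta|\le2/t$. By Fact 2.1, both conditions persist until time $t/(4|\beta_0|+4)$. By (A.10), $T(\mathrm{Dir})=\Omega(t)$.

**The trap.** Let $\sigma=1-\lambda$ and $M=\max_a\pi_a$. Under $\mathrm{Dir}$, the pair $(M,\sigma)$ has density $2\sigma$ on the region $\frac12\le M\le1$, $0\le\sigma\le1/M$. Since $1-\delta^2=4M(1-M)$,

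$$\hat g_0=2\int_{1/2}^1(1-M)\Big(\frac1M-\frac2{3M^2}\Big)dM=\frac{10\log2-7}3<-0.0228,$$

$$\sum_{m\ge0}\hat g_m=2\int_{1/2}^1(1-M)\Big(2-\frac1M\Big)dM=\frac32-2\log2<0.1138 .$$

Put $\mu=-\min_m\hat g_m>0.0228$, and define

$$\Psi(S)=\sum_{m\ge0}\log(1+\hat g_mS),\qquad0\le S<1/\mu .$$

Then $\Psi(S)\le S\sum_m\hat g_m<5$. Also $\Psi(S)\to-\infty$ as $S\to1/\mu$, so we can fix $S_1<1/\mu$ with $\Psi'(S_1)<0$.

Let $\beta_0\le-4$ and set $S(\tau)=\int_0^\tau|\beta|/Z$. Follow the flow as long as

$$S\le S_1,\qquad\min_mw_m\ge\frac{1-\mu S_1}2,\qquad1\le\beta^2\le\beta_0^2+1+2\max_{[0,S_1]}|\Psi| .$$

On this interval, $\beta<0$ and $\max_m|h_m|=O(1/t)$. By (A.9), $\sum_m|D_m-\hat g_m|=o(1)$ and $\bar D=O(1/t)$. Fact 2.1 gives, uniformly in $m$,

$$w_m=1+\hat g_mS+o(1),\qquad\frac{d}{dS}\frac{\beta^2}2=-\sum_m\frac{D_m}{w_m}=-\Psi'(S)+o(1).$$

Thus $\beta^2=\beta_0^2-2\Psi(S)+o(1)\ge6-o(1)$, and the constraints on $w$ and $\beta$ stay strict. Since $Z=O(t)$ on this interval, $S$ reaches $S_1$ in finite time. At that time, (A.9) gives

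$$\mathcal L_{\mathrm{Dir}}(h)-\mathcal L_{\mathrm{Dir}}(0)=-\int_0^1\sum_mh_mD_m(\xi h)\,d\xi=\frac{|\beta|}Z\big(\Psi'(S_1)+o(1)\big)<0 .$$

Every point with $\beta=0$ has loss $\mathcal L_{\mathrm{Dir}}(0)$. The loss never increases, so $\beta$ remains negative forever.

It remains to bound the test loss when $\beta<0$. For a chain with $\delta=0$ and $\lambda>0$, the function $F$ is odd and increasing. Hence $H_m\le0$ and $|H_m|=|h_m|+F(|H_{m+1}|)$. Replacing $\lambda$ by $-\lambda$ replaces $F$ by $-F$, so backward induction gives $|H_0(-\lambda)|\le|H_0(\lambda)|$.

Pairing $\lambda$ with $-\lambda$ shows that $\mathbb E_{\mathrm{Bal}}[\lambda H_0]\le0$. Therefore, at all times,

$$\mathcal L_{\mathrm{Bal}}\ge\log2-\tfrac12\mathbb E_{\mathrm{Bal}}[\lambda H_0]\ge\log2,$$

and $T(\mathrm{Dir})=\infty$. ∎
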